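# A short analysis of Cautious Greedy for asynchronous multiplayer bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richard, Boursier and Perchet (2023) introduced Cautious Greedy for centralized asynchronous multiplayer bandits. They showed that its regret is constant when the optimal assignment uses every arm, and logarithmic otherwise. We give a short, self-contained proof of their bound, with no loss in the constants. The main step compares the greedy choice with any other feasible assignment, so that it suffices to exhibit one cheap assignment per round. When removed arms stay removed, as in the original analysis, the proof also saves a factor equal to the number of arms in the constant term. One more lemma covers the original pseudo-code, in which a removed arm can come back.

## 1 Introduction

In a stochastic multi-armed bandit, a learner chooses repeatedly among $K$ arms with unknown means and tries to earn almost as much as if the means were known. Multiplayer bandits model radio devices sharing channels: several players choose at once, and those who meet on an arm earn nothing. In the asynchronous version (Bonnefoi et al., 2017; Dakdouk, 2022), each device transmits only occasionally. It can then pay to put several players on a good arm and none on a poor one.

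Richard, Boursier and Perchet (2023), hereafter RBP, showed that the empty arms are the only source of logarithmic regret in the centralized problem. This note reproves their main theorem.

**Notations.** Vectors are in bold and functions act on them coordinatewise. The $i$-th smallest coordinate of $\mathbf v$ is $v_{(i)}$. We write $[K]=\{1,\dots,K\}$, $x_+=\max(x,0)$ and $\Lambda=\log(2K^2T^2)$.

**Setting and assumptions.** There are $M\ge K$ players and $T$ rounds. Arm $k$ has i.i.d. rewards in $[0,1]$ with mean $\mu_k$. For the analysis, arms are labelled so that $\mu_1\le\dots\le\mu_K$. At round $t$, the learner picks an assignment $\mathbf M(t)$ in the non-empty set
$$\mathcal M=\Big\{\mathbf M\in\mathbb Z_{\ge0}^K:\ \textstyle\sum_kM_k=M,\ \ M_k\le \frac{-1}{\log(1-p)}\Big\}.$$
In particular, $Mp\le K$. Arm $k$ is *played* if $M_k(t)\ge1$.

Each player then transmits independently with probability $p$. The reward of arm $k$ is earned and observed if exactly one of its players transmits. This has probability $g(M_k(t))$, where $g(m)=mp(1-p)^{m-1}$. Let $\mathbf M^*$ maximize $\langle\boldsymbol\mu,g(\cdot)\rangle$ on $\mathcal M$. The gap of an assignment and the regret are
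$$G(\mathbf M)=\langle\boldsymbol\mu,g(\mathbf M^*)-g(\mathbf M)\rangle,\qquad R=\sum_{t=1}^TG(\mathbf M(t)).$$

**Contributions.** Let $\nu^*$ be the number of arms left empty by $\mathbf M^*$. With the gaps and the radius $r$ of Section 3.2, Proposition 3.1 of RBP states that Cautious Greedy satisfies
$$\mathbb E[R]\le \frac{20KM(\nu^*+1)}r+\sum_{i=1}^{\nu^*}\frac{120\Lambda}{\Delta_{(i)}}+\big[72M\min(Mp,K)(\nu^*+1)+120\big]\frac{\Lambda}{\Delta^{(\nu^*)}}.\tag{1}$$

The original proof has thirteen lemmas. It bounds the time of each increase of an estimate of $\nu^*$, of each elimination and of each acceptance, and then sums over the ways these times interleave.

Our proof tracks none of these times. We bound the cost of each phase by the current confidence widths, and a single integral gives both logarithmic terms. The constant term becomes $15M(\nu^*+1)/r$ when removal is permanent or $\nu^*=0$. In these cases, this answers the question of RBP on whether its dependence on $K$ can be improved.

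## 2 Related work

**Asynchronous multiplayer bandits.** The algorithm and the bound (1) are due to RBP. We reuse their observations that the confidence tests never overestimate $\nu^*$ or remove a useful arm. We also reuse the one-player swaps of their Lemma A.11. Everything we need is proved here. Their conference paper (2024) studies a version with limited communication, which we do not treat; our numbering refers to the 2023 preprint. We know of no independent proof of (1).

**Full information and margins.** Greedy play has constant regret on polytopes under stochastic full information (Huang et al., 2017). RBP adapt that argument, and our sum of tail probabilities comes from it. Inequality (2) below says that the optimum is sharp, in the sense of Burke and Ferris (1993). Using such a margin to absorb errors into the regret is classical (Massart and Nédélec, 2006; Zimmert and Seldin, 2021). We apply it to a moving feasible set that need not contain the optimum.

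**Resource allocation and combinatorial bandits.** Describing a concave allocation by its marginal gains is standard (Fox, 1966). Replacing an observation probability by an observation indicator is used by Liu et al. (2023), and by RBP in their analysis of UCB.

## 3 Cautious Greedy and its regret

### 3.1 Description

Let $T_k$ be the number of observations of arm $k$ so far, and $\hat\mu_k$ their average, with $\hat\mu_k=1$ if $T_k=0$. The confidence interval $[L_k,H_k]$ is $\hat\mu_k\pm\sqrt{\Lambda/(2T_k)}$, intersected with $[0,1]$. Let $\mathcal M_\nu$ be the set of assignments with at most $\nu$ empty arms, and $\mathcal M_{\mathcal E}$ the set of those that play every arm of $\mathcal E$.

The algorithm keeps an integer $\nu$, a set $\mathcal K$ of *active* arms and a set $\mathcal A$ of *accepted* arms. Arms outside $\mathcal K$ are *removed*.

> **Cautious Greedy (RBP, Algorithm 1).** Start from $\nu=0$, $\mathcal K=[K]$, $\mathcal A=\emptyset$, and repeat the following *phase*.
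>
> 1. Let $u=\nu-(K-|\mathcal K|)$. For $|\mathcal K\setminus\mathcal A|$ rounds, rotate a set $\mathcal U$ of $u$ arms through $\mathcal K\setminus\mathcal A$, so that each of these arms spends $u$ rounds in $\mathcal U$. In each round, set $\mathcal E=\mathcal K\setminus\mathcal U$, play a maximizer of $\langle\hat{\boldsymbol\mu},g(\cdot)\rangle$ on $\mathcal M_{\mathcal E}$, and update $\hat{\boldsymbol\mu}$.
> 2. While $\max_{\mathcal M}\langle\mathbf L,g(\cdot)\rangle>\max_{\mathcal M_\nu}\langle\mathbf H,g(\cdot)\rangle$, increase $\nu$ by one.
> 3. Set $\mathcal A=\{k:L_k>H_{(\nu)}\}$ and $\mathcal K=\{k:H_k\ge L_{(\nu+1)}\}$.

In the degenerate cases, $\mathcal A=\emptyset$ when $\nu=0$, and a phase with $\mathcal K\setminus\mathcal A=\emptyset$ lasts one round.

RBP describe and analyze removal as final, whereas their pseudo-code recomputes $\mathcal K$ from scratch. We cover both readings.

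- With **permanent removal**, a removed arm stays removed and receives no more players. If the instructions become infeasible, which is impossible on the good event below, the learner plays arbitrarily.
- With **reversible removal**, steps 1–3 are run as written.

### 3.2 Regret bound

For $i\le\nu^*$, let $\Delta_{(i)}=\mu_{\nu^*+1}-\mu_i$. Let $\Delta^{(\nu^*)}$ be the minimum of $G$ on $\mathcal M_{\nu^*-1}$, or $\infty$ if $\nu^*=0$.

Let $r$ be the infimum of $\|\boldsymbol\mu'-\boldsymbol\mu\|_\infty$ over the $\boldsymbol\mu'\in\mathbb R^K$ for which $\mathbf M^*$ does not maximize $\langle\boldsymbol\mu',g(\cdot)\rangle$ on $\mathcal M_{\nu^*}$. If $\mathcal M_{\nu^*}$ is a singleton we set $r=1$, so that $r\le1$ always, as the original proof also requires. RBP take the minimum of such radii over $\nu\le\nu^*$, which is at most our $r$. We assume $r>0$, since the bounds are otherwise vacuous.

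**Proposition 3.1 (Regret of Cautious Greedy).** *With permanent removal,*
$$\mathbb E[R]\le\frac{15M(\nu^*+1)}r+\sum_{i=1}^{\nu^*}\frac{60\Lambda}{\Delta_{(i)}}+\frac{60M^2p\,\nu^*\Lambda}{\Delta^{(\nu^*)}}.$$
*With reversible removal, the same bound holds if $\nu^*=0$, and in general*
$$\mathbb E[R]\le\frac{15KM(\nu^*+1)}r+\sum_{i=1}^{\nu^*}\frac{64\Lambda}{\Delta_{(i)}}+\frac{72M^2p(\nu^*+1)\Lambda}{\Delta^{(\nu^*)}}.$$

Since $\min(Mp,K)=Mp$, each bound implies (1).

*Proof sketch (full proof in Appendices A and B).* The gap of the greedy choice is at most a constant times the gap of any feasible comparator, plus a remainder (Lemma A.1). The remainder only involves estimation errors above a fraction of $r$, and its expected sum is $O(M(\nu^*+1)/r)$ (Lemma A.5).

We build the comparator from $\mathbf M^*$ by moving single players (Lemma A.4). Its gap is bounded by confidence widths, which decrease like $\sqrt{\Lambda/(pn)}$ after $n$ plays. A width is charged only while it is at least a threshold $x$, so these widths sum to $O(\Lambda/(px))$. The thresholds $\Delta^{(\nu^*)}/(2Mp)$ and $\Delta_{(i)}/2$ give the two logarithmic terms.

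## 4 Conclusion and open problems

The analysis of Cautious Greedy reduces to a margin inequality, an explicit comparator and a sum of confidence widths. We do not claim that the dependence on $M$ or $\nu^*$ is optimal. We also leave open whether the factor $K$ can be saved under reversible removal when $\nu^*>0$.

## A Analysis of Cautious Greedy

Write $s=\nu^*$ and $\Delta=\Delta^{(\nu^*)}$. Lemmas A.1–A.5 hold under both removal rules.

On the allowed range, $g$ is increasing and concave, with $g(0)=0$ and $g(1)=p$. Hence its increments lie in $[0,p]$, $p\le g(m)\le mp$ for $m\ge1$, and $\|g(\mathbf M)\|_1\le Mp$.

We draw the successive observations of each arm in advance, independently of the transmissions. Let $e_k(n)\in[-1,1]$ be the value of $\hat\mu_k-\mu_k$ after $n\ge0$ observations. We use two classical inequalities.

- **Hoeffding (1963).** For i.i.d. $X_j\in[0,1]$ and $z>0$, $\ \mathbb P\big(\max_{n\le N}|\sum_{j\le n}(X_j-\mathbb EX_j)|\ge z\big)\le2e^{-2z^2/N}$.
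- **Ville (1939).** A non-negative supermartingale started at $1$ ever reaches $z>0$ with probability at most $1/z$.

### A.1 A comparison inequality

Let $\mathbf N\in\mathcal M_s$ and $0\le\rho<r$. For the means $\boldsymbol\mu-\rho\,\mathrm{sign}(g(\mathbf M^*)-g(\mathbf N))$, the assignment $\mathbf M^*$ is still at least as good as $\mathbf N$. Letting $\rho\to r$ gives
$$G(\mathbf N)\ge r\,\|g(\mathbf M^*)-g(\mathbf N)\|_1.\tag{2}$$
If $M_i^*=0<M_j^*$, exchanging these two coordinates and applying (2) gives $\mu_j-\mu_i\ge2r$. So $\mathbf M^*$ vanishes exactly on the arms $1,\dots,s$, and $\Delta_{(s)}\ge2r$ if $s\ge1$.

**Lemma A.1 (Greedy against a comparator).** *Let $\theta\in(0,1)$, and let $\mathbf M,\mathbf N\in\mathcal M_s$ satisfy $\langle\hat{\boldsymbol\mu},g(\mathbf M)\rangle\ge\langle\hat{\boldsymbol\mu},g(\mathbf N)\rangle$. Then*
$$(1-\theta)G(\mathbf M)\le(1+\theta)G(\mathbf N)+\sum_k(|\hat\mu_k-\mu_k|-\theta r)_+\,|g(M_k)-g(N_k)|.$$

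*Proof.* Call the last sum $\xi$. Then
$$G(\mathbf M)-G(\mathbf N)\le\langle\hat{\boldsymbol\mu}-\boldsymbol\mu,g(\mathbf M)-g(\mathbf N)\rangle\le\theta r\|g(\mathbf M)-g(\mathbf N)\|_1+\xi .$$
By (2) and the triangle inequality, $r\|g(\mathbf M)-g(\mathbf N)\|_1\le G(\mathbf M)+G(\mathbf N)$. ∎

### A.2 Confidence widths and phases

Define the non-increasing functions
$$w(n)=\max\Big(1,\frac{2pn}{5\Lambda}-1\Big)^{-1/2},\qquad w_x(n)=w(n)\,\mathbb 1\{w(n)\ge x\}.$$

**Lemma A.2 (Concentration).** *There is an event GOOD, of probability at least $1-2/T$, on which the following holds for all arms at all times: $\mu_k\in[L_k,H_k]$, and $H_k-L_k\le w(n)$ once arm $k$ has been played $n$ times.*

*Proof.* We first require $|e_k(n)|\le\sqrt{\Lambda/(2n)}$ for all $k$ and $1\le n\le T$. By Hoeffding's inequality, this fails with probability at most $2KTe^{-\Lambda}\le1/T$.

Let $n_k(t)$ count the plays of arm $k$. Each play yields an observation with conditional probability at least $p$. Since $1-e^{-1/4}\ge1/5$, the process $\exp(pn_k(t)/5-T_k(t)/4)$ is a supermartingale. We also require $T_k(t)\ge\frac45pn_k(t)-2\Lambda$ for all $k$ and $t$. By Ville's inequality, this fails with probability at most $Ke^{-\Lambda/2}\le1/T$.

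The claim follows from $H_k-L_k\le\min(1,\sqrt{2\Lambda/T_k})$. ∎

From now on, pathwise statements are made on GOOD, and sums over phases are set to zero outside GOOD. Within a phase, $\mathbf L$ and $\mathbf H$ denote the bounds at its start. We call the arms $1,\dots,\nu$ *low* and the others *high*, and write $I$ for the set of active low arms. If the horizon cuts the last phase short, its counts below are those of the complete rotation.

**Lemma A.3 (Structure of a phase).** *In every phase, $\nu\le s$, all high arms are active, and $|I|=u$. The phase has $a+u$ rounds for some $1\le a\le K$. Each active arm lies in $\mathcal E$ for at least $a$ rounds, and each arm of $I$ for exactly $a$.*

*Proof.* The loop in step 2 stops at $\nu=s$ at the latest, since $\max_{\mathcal M}\langle\mathbf L,g(\cdot)\rangle\le\langle\boldsymbol\mu,g(\mathbf M^*)\rangle\le\langle\mathbf H,g(\mathbf M^*)\rangle$.

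Because $L_{(\nu+1)}\le\mu_{\nu+1}$, every removed arm satisfies
$$H_k<\mu_{\nu+1}.\tag{3}$$
Under permanent removal this persists, as $H_k$ no longer changes and $\nu$ never decreases. So removed arms are low, and $|I|=u$. Likewise, accepted arms are high because $H_{(\nu)}\ge\mu_\nu$. Thus $I\subset\mathcal K\setminus\mathcal A$, and the counts follow from the rotation.

It remains to check $a\ge1$. This is clear if $u=0$ or if some high arm is not accepted. If all high arms are accepted, the low arms have the $\nu$ smallest upper bounds, and $H_{(\nu)}<\min_{j>\nu}L_j\le L_{(\nu+1)}$. All low arms are then removed, so $u=0$. ∎

The first phase has $a=K$; call the other phases *later*. In a later phase, let $\tau_k\ge K$ be the sum of $a$ over the earlier phases in which $k$ was active, and let $\tau=\tau_K$. Then $H_k-L_k\le w(\tau_k)$. Moreover $\tau_k\le\tau$, with equality if $k$ has never been removed, in particular if $k$ is high.

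Give each later phase in which $k$ is active the $a$ integers $\tau_k-K+1,\dots,\tau_k-K+a$. They lie in $[1,\tau_k]$, and no integer is given twice. Hence, for non-increasing $f\ge0$,
$$\sum_{\text{later phases},\ k\text{ active}}a\,f(\tau_k)\le\sum_{n\ge1}f(n).\tag{4}$$
In particular, for $0<x\le1$,
$$\sum_{\text{later phases},\ k\text{ active}}a\,w_x(\tau_k)\le\frac{5\Lambda}{2p}\int_{-1}^{1/x^2}\frac{dv}{\sqrt{\max(1,v)}}=\frac{5\Lambda}{px}.\tag{5}$$
For $x>1$ the sum is zero, so the final bound still holds.

### A.3 The comparator

**Lemma A.4 (Cost of a phase).** *There are assignments $\mathbf N(t)\in\mathcal M_{\mathcal E(t)}$, vanishing on removed arms and satisfying $N_k(t)\le\max(M_k^*,M_k(t))$, with the following properties. Call the sum of $G(\mathbf N(t))$ over a phase its cost. The first phase costs at most $Ksp$. In a later phase, take any $W\ge w(\tau)$ and set*
$$y_i=(H_i-\mu_{\nu+1}-W)_+\quad(i\le\nu),\qquad Y=\sum_{i\le\nu}\big[py_i+M(py_i-\Delta)_+\big].$$
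*Then*
$$\mu_{\nu+1}-\mu_i\le2w(\tau_i)\quad\text{for }i\in I,\tag{6}$$
$$\Delta\le2MpW+Y\quad\text{if }\nu<s,\tag{7}$$
$$\frac{\mathrm{cost}}a\le\mathbb 1\{\nu<s\}\,s(2MpW+Y)+2p\sum_{i\in I}\big(W+w(\tau_i)\big)+sp\sum_{i\le\nu}y_i.\tag{8}$$

The terms $y_i$ and $Y$ vanish under permanent removal. They are needed only in Appendix B.

*Proof.* **Construction.** Give the $m$-th *slot* of arm $k$ the weight $\mu_k(g(m)-g(m-1))$, which is non-increasing in $m$. An assignment fills the first $M_k$ slots of each arm and earns their total weight. By optimality, no slot left empty by $\mathbf M^*$ is heavier than a slot it fills.

Call a slot *extra* if $m\ge2$. The assignment $\mathbf M^*$ fills $M-K+s\ge s$ extra slots. Empty the $s-\nu$ lightest of them, taking larger $m$ first in ties, and put one player on each of the arms $\nu+1,\dots,s$. The result $\mathbf N^\nu$ plays exactly the high arms. Also $G(\mathbf N^\nu)\le(s-\nu)p$.

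Since $|\mathcal E(t)|=K-\nu$, we can match the low arms $i\in\mathcal E(t)$ with the high arms $j\notin\mathcal E(t)$. Starting from $\mathbf N^\nu$, move one player from $j$ to $i$ in each pair. This defines $\mathbf N(t)\in\mathcal M_{\mathcal E(t)}$, and
$$G(\mathbf N(t))\le G(\mathbf N^\nu)+p\sum_{\text{pairs}}(\mu_j-\mu_i).\tag{9}$$
We have $N_k(t)\le M_k^*$ for $k>s$, and $N_k(t)=\mathbb 1\{k\in\mathcal E(t)\}\le M_k(t)$ for $k\le s$. The first phase has no pairs, so it costs at most $Ksp$.

**The pairs.** An arm $i\in I$ is active, so $H_i\ge L_{(\nu+1)}\ge\min_{j>\nu}L_j\ge\mu_{\nu+1}-w(\tau)$. This gives (6). A matched high arm $j$ is not accepted, so
$$\mu_j\le L_j+W\le H_{(\nu)}+W\le\max_{i\le\nu}H_i+W\le\mu_{\nu+1}+2W+\sum_{i\le\nu}y_i .$$
Each $i\in I$ is matched in $a$ rounds, and $|I|\le s$. The pairs in (9) therefore contribute at most the last two terms of (8). This finishes the case $\nu=s$, where $\mathbf N^s=\mathbf M^*$.

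**The gap of $\mathbf N^\nu$ for $\nu<s$.** Let $\lambda$ be the weight of the heaviest emptied slot. Since $G(\mathbf N^{s-1})\ge\Delta$, we have $\lambda\ge p\mu_s+\Delta\ge p\mu_{\nu+1}+\Delta$. Let $\boldsymbol\mu'$ equal $\boldsymbol\mu$ on high arms and $\mu_{\nu+1}+y_i$ on each low arm $i$. We claim that
$$\langle\boldsymbol\mu',g(\mathbf N)\rangle\le\langle\boldsymbol\mu,g(\mathbf N^\nu)\rangle+Y\qquad\text{for all }\mathbf N\in\mathcal M_\nu.$$
Price first slots at $p\mu_{\nu+1}$ and extra slots at $\lambda$. Write each $\boldsymbol\mu'$-weight as price plus profit. The claim is the sum of three comparisons.

- Both assignments fill $M$ slots, and $\mathbf N$ fills at least as many first slots. Its total price is thus no larger.
- On high arms, $\mathbf N^\nu$ fills every slot of positive profit and none of negative profit. So $\mathbf N$ makes no more profit there.
- On a low arm $i$, the first slot has profit $py_i$ and each extra slot has profit at most $py_i-\Delta$. So $\mathbf N$ makes at most $Y$ on low arms.

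Finally, the loop in step 2 stopped at $\nu$, and $\mathbf H\le\boldsymbol\mu'+W$. Therefore
$$\langle\boldsymbol\mu,g(\mathbf M^*)\rangle-MpW\le\langle\mathbf L,g(\mathbf M^*)\rangle\le\max_{\mathcal M_\nu}\langle\mathbf H,g(\cdot)\rangle\le\langle\boldsymbol\mu,g(\mathbf N^\nu)\rangle+Y+MpW.$$
Hence $\Delta\le G(\mathbf N^\nu)\le2MpW+Y$, which gives (7). The phase has $a+u\le sa$ rounds, so (8) follows. ∎

### A.4 From the comparator to the regret

Let $f\ge0$ be a function that may depend on the rewards drawn in advance, and set
$$S_k(f)=\sum_{t=1}^Tg(M_k(t))f(T_k(t-1))+f(T_k(T)).$$
Let $b_j$ be the number of observations of arm $k$ after $j$ plays, for $0\le j\le n_k(T)$. Then
$$p\sum_jf(b_j)\le S_k(f),\qquad\mathbb E[S_k(f)]\le\sum_{n=0}^T\mathbb E[f(n)].\tag{10}$$
The first inequality holds because $g\ge p$ on played arms. For the second, given the rewards and the past, $g(M_k(t))$ is the probability of observing arm $k$ at round $t$. Replacing it by the indicator of that event preserves the expectation, and each $f(n)$ then appears at most once.

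**Lemma A.5 (Reduction).** *Let $C$ be the total cost of the later phases. For $0<\theta\le1/3$,*
$$\mathbb E[R]\le\frac{1+\theta}{1-\theta}\,\mathbb E[C]+\Big(2+\frac2{\theta(1-\theta)}\Big)\frac{M(s+1)}r.$$

*Proof.* On GOOD, $\mathbf N(t)$ is available to the greedy step and $\mathcal M_{\mathcal E(t)}\subset\mathcal M_s$, so Lemma A.1 applies. With $f_k(n)=(|e_k(n)|-\theta r)_+$, its remainder at round $t$ is at most
$$\sum_k\big(g(M_k(t))+pM_k^*\big)f_k(T_k(t-1)).$$
An arm with $M_k^*>0$ is played in every complete phase and misses at most $s$ rounds of each phase. It therefore never misses more than $2s$ rounds in a row, and $\sum_tf_k(T_k(t-1))\le(2s+1)\sum_jf_k(b_j)$. By (10), the remainders sum to at most $\sum_k(1+(2s+1)M_k^*)S_k(f_k)$.

By (10) and Hoeffding's inequality,
$$\mathbb E[S_k(f_k)]\le\int_{\theta r}^1\Big(1+\sum_{n\ge1}2e^{-2nz^2}\Big)dz\le\int_{\theta r}^1(1+z^{-2})\,dz\le\frac1{\theta r}.$$
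As $K\le M$, the expected total remainder is at most $2M(s+1)/(\theta r)$.

Now divide by $1-\theta$. The first phase and the complement of GOOD add at most $2Ksp+2Mp\le2M(s+1)/r$. ∎

### A.5 Proof of Proposition 3.1 with permanent removal

If $s=0$, then $C=0$ under either removal rule, and Lemma A.5 with $\theta=1/5$ concludes. Assume $s\ge1$, so that $M\ge2$.

Take $W=w(\tau)$. Active arms have $\tau_i=\tau$ and removed arms satisfy (3), so all $y_i$ vanish.

**Phases with $\nu<s$.** By (7), $w(\tau)\ge x:=\Delta/(2Mp)$. By (8), the cost is at most $a(2M+4)sp\,w_x(\tau)\le4aMsp\,w_x(\tau)$. By (5), these phases cost at most $40M^2ps\Lambda/\Delta$ in total.

**Phases with $\nu=s$.** By (6) and (8), the cost is at most $4ap\sum_{i\in I}w_{\Delta_{(i)}/2}(\tau_i)$. By (5), these phases cost at most $\sum_{i\le s}40\Lambda/\Delta_{(i)}$ in total.

Lemma A.5 with $\theta=1/5$ gives the first bound of Proposition 3.1. ∎

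## B Removed arms that come back

We now consider reversible removal with $s\ge1$, so that $M\ge K\ge s+1\ge2$. A returning arm may have few observations. However, its upper bound was once below $\mu_{\nu+1}$, and it cannot have risen much since.

### B.1 The rebound of an upper confidence bound

Let $Z_i=\max_{1\le n\le T}\sqrt n\,|e_i(n)|$. At the start of a phase, let $\rho_i=\min(1,2Z_i/\sqrt{T_i})$, with $\rho_i=1$ if $T_i=0$. Put $B=6+4\log\Lambda$.

**Lemma B.1 (Rebounds).** *Let $x>0$ and $W=\max(w(\tau),x)$. Then $y_i\le(\rho_i-x)_+$ for $i\in I$, and $y_i=0$ for the other low arms. Moreover,*
$$\mathbb E\Big[\sum_{\text{later phases}}a\sum_{i\in I}(\rho_i-x)_+\Big]\le\frac{sB}{px}.$$

*Proof.* As in Section A.5, $y_i=0$ if $i$ is currently removed or has never been removed. Otherwise, $i$ has $n$ observations and was removed earlier with $m\le n$ observations. By (3), its upper bound at that time was below $\mu_{\nu+1}\le1$, so it was not truncated and $m\ge1$.

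Let $c=\sqrt{\Lambda/2}$. On GOOD we have $Z_i\le c$, so
$$\mu_{\nu+1}>\mu_i+\frac{c-Z_i}{\sqrt m}\ge\mu_i+\frac{c-Z_i}{\sqrt n}\ge H_i-\frac{2Z_i}{\sqrt n}.$$
This proves the first claim.

Fix $i\le s$ and write $(\rho_i-x)_+=f(T_i)$. The function $f$ is non-increasing, and
$$\sum_{n\ge0}f(n)\le(1-x)_++\int_0^\infty\Big(\frac{2Z_i}{\sqrt v}-x\Big)_+dv\le\frac{1/4+4Z_i^2}x.$$
At the start of a phase, $T_i\ge b_{\tau_i}$. Apply (4) to $j\mapsto f(b_j)$, extended by zero, and then apply (10). Arm $i$ thus contributes at most $(1/4+4\mathbb E[Z_i^2])/(px)$.

Hoeffding's inequality on each block $2^j\le n<2^{j+1}$ gives
$$\mathbb P(Z_i^2\ge z)\le2\log_2(2T)\,e^{-z}\le(\Lambda/\log2)\,e^{-z}.$$
Hence $\mathbb E[Z_i^2]\le1+\log(\Lambda/\log2)$, and $1/4+4\mathbb E[Z_i^2]\le B$. ∎

### B.2 Proof of Proposition 3.1 with reversible removal

We have $\Lambda\ge\log8>2$. If $\Lambda<18$, then $T\le e^{\Lambda/2}/\sqrt8\le160\Lambda$, so $R\le160Mp\Lambda$. This is below the third term of the claimed bound, as $M(s+1)\ge4$ and $\Delta\le G(\mathbf N^{s-1})\le1$. We may thus assume $\Lambda\ge18$, which gives $B\le\Lambda$.

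**Phases with $\nu<s$.** Take $x=\Delta/(3Mp)$ and $W=\max(w(\tau),x)$. Either $w(\tau)\ge x$, or $W=x$ and (7) gives $x\le Y/(Mp)$. In both cases,
$$W\le w_x(\tau)+\frac Y{Mp},\qquad w(\tau_i)\le w_x(\tau_i)+\frac Y{Mp}.$$
Substituting in (8), with $p\sum_iy_i\le Y$ and $|I|\le s\le M$, gives
$$\frac{\mathrm{cost}}a\le2(M+1)sp\,w_x(\tau)+2p\sum_{i\in I}w_x(\tau_i)+4(s+1)Y.$$
Lemma B.1 at the thresholds $x$ and $\Delta/p$ gives $\mathbb E[\sum aY]\le4MpsB/\Delta$. With (5), the expected total cost of these phases is at most
$$\big[15(2M+4)s+16s(s+1)\big]\frac{Mp\Lambda}\Delta\le\frac{54M^2p(s+1)\Lambda}\Delta.$$
Here we used $(2M+4)s\le\frac52M(s+1)$, which follows from $M\ge s+1$.

**Phases with $\nu=s$.** Take $W=\max(w(\tau),\Delta_{(s)}/2)$. By (6), $W\le w(\tau_i)=w_{\Delta_{(i)}/2}(\tau_i)$ for $i\in I$. By (8), (5) and Lemma B.1, the expected total cost is at most
$$\sum_{i\le s}\frac{40\Lambda}{\Delta_{(i)}}+\frac{2s^2B}{\Delta_{(s)}}\le\sum_{i\le s}\frac{48\Lambda}{\Delta_{(i)}}+\frac{4KM(s+1)}r.$$
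For the last step, $\log\Lambda=\log(\Lambda/s^2)+2\log s\le\Lambda/s^2-1+s$ gives $s^2B\le4\Lambda+4s^2(s+1)$, and $\Delta_{(s)}\ge2r$.

Apply Lemma A.5 with $\theta=1/7$, which multiplies these costs by $4/3$. The logarithmic terms get the constants $72$ and $64$. The coefficient of $M(s+1)/r$ is $(16K+55)/3$, which is at most $15K$ since $K\ge2$. This is the second bound of Proposition 3.1. ∎
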